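\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\floatname{algorithm}{Method}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\ubOPT}{\overline{\texttt{OPT}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\Enc}{Enc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Approximable but Not Certifiable:\\ Limits of Instance Specific Bounds for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance specific approximation for submodular maximization is obtained by reading some values of the objective and deducing an upper bound on the optimum. Under cardinality and matroid constraints, such certificates match the best worst-case ratio of efficient algorithms. We show that this fails for other constraints.

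We construct explicit down-closed constraints, with a parameter $\ell$, under which a randomized polynomial-time algorithm obtains a $1/(5\ell)$ approximation for every normalized monotone submodular function. In one regime, $\ell$ is a constant and there is an instance on which no $2^{\sqrt n}$ function values certify a ratio above $4/\ell^2$. In a second regime, certificates of size $2^{n^{\Omega(1)}}$ are worse than the algorithm by a factor $n^{\Omega(1)}$, even for matroid rank functions. Both bounds hold when the values are chosen with full knowledge of the instance and the solution being certified is optimal.

We also give special instances under a cardinality constraint on which a randomized test with error probability $2^{-n}$ bounds the optimum within $1+\epsilon$, while every certificate of size $2^{n^{\Omega(1)}}$ loses an absolute constant factor.
\end{abstract}

\section{Introduction}

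A worst-case guarantee says little about the solution found on a particular input. Balkanski, Qian, and Singer \cite{BQS21} argued that measuring the quality of this solution is a challenge separate from finding it. Their method, \textsc{Dual}, evaluates a monotone submodular function on a collection of sets and derives an upper bound on the optimum from the answers. The answers form a \emph{certificate}: the bound holds for every monotone submodular function that is consistent with them.

In the worst case, the two challenges have so far had the same answer. Under a cardinality or matroid constraint, polynomially many values certify the ratio $1-1/e$ \cite{CCPV07,CC23}, and no algorithm with polynomially many queries achieves a better constant \cite{NW78}. One might expect this agreement to be general. An algorithm sees only the values it queries, so those values would seem to contain the reason why its solution is good.

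\begin{center}
\emph{Can every approximation ratio that is efficiently achievable\\ for submodular maximization also be certified?}
\end{center}

\paragraph{Our contribution.} The answer is no. We define down-closed constraints $\cF(\ell,r,s)$ on $n$ elements, with polynomial-time membership tests. A randomized polynomial-time algorithm achieves an expected ratio $1/(5\ell)$ under each of them (Theorem~\ref{thm:alg}). We then prove three separations.
\begin{itemize}
\item \textbf{A quadratic gap for constant ratios} (Theorem~\ref{thm:const}). For each fixed prime power $\ell\ge3$ and suitable $r,s$, there is an instance on which no $2^{\sqrt n}$ values certify a ratio above $4/\ell^2$. A greedy procedure certifies $1/(2\ell^2)$, so this is tight up to a factor of $8$.
\item \textbf{A polynomial gap} (Theorem~\ref{thm:poly}). For $\cF(8^j,10,3)$ with $j\ge 3$, there is a matroid rank function on which any $2^{n^{1/105}}$ values certify a ratio worse than the algorithm's by a factor $\Omega(n^{1/210})$.
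\item \textbf{A gap under a cardinality constraint} (Theorem~\ref{thm:card}). On specially built instances, a randomized test bounds the optimum within $1+\epsilon$, but no $2^{n^c}$ values certify a ratio above $1-c$. Here $c>0$ is a small absolute constant. The test errs with probability at most $2^{-n}$ on every normalized monotone submodular function.
\end{itemize}
The lower bounds are unconditional. In each, the instance is fixed before the certificate is chosen, and deductions from the certificate may take unlimited time. They therefore apply to every method whose reported bound is always correct, whether it is deterministic, randomized, or advised by someone who knows the function. In Theorem~\ref{thm:card} this includes \textsc{Dual} with any polynomial-size collection of base sets.

The constraints in the first two results are designed for the separation. The third concerns individual instances and does not affect the worst-case ratio $1-1/e$. We leave open whether a gap larger than quadratic is possible.

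\subsection{Technical overview}

The ground set has one element for each position and symbol of a linear code. There are two kinds of feasible sets: codewords, and small unions of affine lines in the alphabet.

In Section~\ref{sec:alg}, we first run greedy on the lines. Afterwards, a typical element has a small marginal contribution to the rest of a line through it. Now draw a random line through the optimal codeword in the space of codewords. Its other $\ell-1$ points capture most of the optimal value, and each of them is a uniformly random codeword. A random codeword is therefore a good solution, unless the optimum consists of atypical elements. In that case list recovery finds it.

This argument needs the \emph{average} value of a codeword, which a certificate cannot determine. In Section~\ref{sec:lb}, we build a function $f$ on which all codewords have low value. Given any small collection of sets, we keep low the codewords that are responsible for the values on those sets, and we raise another one. The difficulty is that low codewords force further codewords to be low. We control this in two ways. For constant ratios, we charge a subspace for the logarithm of the number of low subspaces needed to contain it. For the polynomial gap, we confine the low codewords to the zero set of a low-degree polynomial.

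In Section~\ref{sec:card}, we use a probabilistically checkable proof of proximity to move the code from the constraint into the objective.

\subsection{Related work}

\paragraph{Instance specific bounds.} Bounds from marginal contributions go back to \cite{NWF78}. \textsc{Dual} \cite{BQS21} strengthens them using a chain of sets. Chakrabarty and Cote \cite{CC23} give primal-dual certificates of ratio $1-1/e$, based on a linear program also studied in \cite{CCPV07}. Zhang, Tang, and Tang \cite{ZTT26} treat knapsack constraints.

\paragraph{Lower bounds and randomization.} The standard value-query lower bounds \cite{NW78,V13} hide a good solution so that each fixed query is unlikely to reveal it. They apply equally to certificates and to randomized algorithms, so they do not separate the two. The main randomized guarantees have been matched by deterministic algorithms, up to an arbitrarily small loss \cite{BF18,BF24,CLSZ26}, and the queries of a deterministic algorithm form a certificate. A recent lower bound shows that deterministic algorithms need $\Omega(n^{4/3})$ queries to achieve exactly $1-1/e$ under a cardinality constraint \cite{FG26}. A lower bound for deterministic algorithms does not in general rule out short certificates, since the adversary may choose the function after seeing the queries. We know of no earlier constraint under which polynomial-size certificates give a worse ratio than randomized polynomial-time algorithms.

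\paragraph{Tools.} Our functions extend the construction of Balcan and Harvey \cite{BH18}, which assigns low rank to a chosen family of nearly disjoint sets. We must also handle dependencies among those sets. Counting points minus dependencies along lines follows the predimension method of Hrushovski \cite{H93}. Reducing a worst-case point to random points is the idea behind self-correction \cite{BF90,BLR93}, and our use of a vanishing polynomial is in the style of \cite{Dv09}. The code is a standard concatenation of Reed--Solomon and Hadamard codes.

\subsection{Preliminaries}

An \emph{objective} is a monotone submodular function $f:2^N\to\mathbb R$ with $f(\emptyset)=0$, accessed by value queries. We write $n=|N|$ and $f_S(T)=f(S\cup T)-f(S)$. The quantity $f_S(T)$ is nonincreasing in $S$ and subadditive in $T$. The constraint $\cF\subseteq 2^N$ is known, and $\OPT(f)=\max_{S\in\cF}f(S)$. Logarithms are in base two.

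\begin{definition}\label{def:cert}
A collection $Q\subseteq 2^N$ \emph{certifies ratio $\alpha$} on $f$ if $\OPT(f)\ge\alpha\cdot\OPT(g)$ for every objective $g$ that agrees with $f$ on all sets in $Q$.
\end{definition}

This definition grants an optimal solution for free. Each of our lower bounds fixes $f$ and gives, for every small $Q$, an objective $g_Q$ with a large optimum that agrees with $f$ on $Q$. A run of a method on $f$ that queries exactly $Q$ is also a run on $g_Q$. Since there are finitely many $Q$, a method that is correct with probability one must almost surely report at least $\OPT(g_Q)$ on such a run. Adding the output to $Q$ gives the same limitation for algorithms that achieve their ratio on every run.

\section{A Constraint with a Randomized Approximation}\label{sec:alg}

We define the constraint in Section~\ref{sec:def} and give the algorithm in Section~\ref{sec:method}.

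\subsection{The constraint}\label{sec:def}

Fix a prime power $\ell\ge3$ and integers $r\ge4$, $s\ge3$. Let $F\subseteq\Sigma\subseteq E$ be fields of orders $\ell$, $q=\ell^r$, and $M=q^s$. Let $\Tr:E\to\Sigma$ be the trace. Let $V$ be the set of univariate polynomials over $E$ of degree less than $D=M/q^2$.

We regard $V$ and $\Sigma$ as vector spaces over $F$. A \emph{line} in either space is a set $\{a+\mu b:\mu\in F\}$ with $b\ne0$. It has $\ell$ points, and two distinct lines share at most one point.

Let $P=E\times(E\setminus\{0\})$ be the set of \emph{columns}, and put $k=|P|$ and $L=k/\ell^2$. For $p=(x,\alpha)\in P$, define the surjective linear map
\[\pi_p:V\to\Sigma,\qquad \pi_p(a)=\Tr(\alpha\, a(x)).\]
For $z\neq0$ and uniform $\alpha\ne0$, we have $\Pr[\Tr(\alpha z)=0]=(M/q-1)/(M-1)\le1/q$. A nonzero $a\in V$ has fewer than $D$ roots, so
\begin{equation}\label{eq:dist}
\Pr_{p\in P}[\pi_p(a)=0]\le 2/q\qquad\text{for all }a\ne0.
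\end{equation}

The ground set is $N=P\times\Sigma$, so $n=kq$. For $S\subseteq N$, let $S_p=\{y:(p,y)\in S\}$. The \emph{codeword} of $a\in V$ is
\[G(a)=\{(p,\pi_p(a)):p\in P\},\]
and $G(A)=\bigcup_{a\in A}G(a)$ for $A\subseteq V$. A \emph{local line} is a set $\{p\}\times\lambda$, where $\lambda$ is a line of $\Sigma$. A \emph{bundle} is a union of at most $L$ local lines in distinct columns.

\begin{definition}
The constraint $\cF(\ell,r,s)$ consists of all subsets of codewords and all subsets of bundles.
\end{definition}

Membership can be tested in polynomial time. Containment in a codeword is a linear system over $F$. A set $S$ lies in a bundle exactly when at most $L$ of the sets $S_p$ are nonempty and each lies on a line.

\subsection{The method}\label{sec:method}

Method~\ref{alg:main} compares a greedy bundle, a list of exceptional codewords, and some random codewords.

\begin{algorithm}[H]
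\caption{Approximation and randomized bound for $\cF(\ell,r,s)$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input} objective $f$, number of samples $t\ge1$
\STATE $S_0\leftarrow\emptyset$
\STATE \textbf{repeat} $L$ times: add to $S_0$ a local line of largest marginal contribution in an unused column
\STATE $P_0\leftarrow$ the columns used, \quad $v\leftarrow f(S_0)$, \quad $\beta\leftarrow v/L$
\STATE $e(p,y)\leftarrow$ average over lines $\lambda\ni y$ of $f_{S_0\cup(\{p\}\times(\lambda\setminus\{y\}))}(\{(p,y)\})$, for $p\notin P_0$
\STATE $e(p,y)\leftarrow0$, for $p\in P_0$
\STATE $B_x\leftarrow\{z\in E:\Ex_{\alpha\ne0}\,e((x,\alpha),\Tr(\alpha z))>2\beta/\ell\}$, for $x\in E$
\STATE $H\leftarrow\{a\in V: a(x)\in B_x\text{ for more than }M/\ell\text{ values of }x\}$
\STATE draw $b_1,\dots,b_t\in V$ independently and uniformly
\STATE $S\leftarrow$ the best of $S_0$ and the sets $G(a)$, $a\in H\cup\{b_1,\dots,b_t\}$
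\STATE \textbf{return} $S$ and $\ubOPT=8\ell f(S)$
\end{algorithmic}
\end{algorithm}

\paragraph{The analysis.} We first bound the scores $e(p,y)$ (Lemma~\ref{lem:greedy}). We then show that $H$ is efficiently computable and contains every $a$ whose codeword has a large total score (Lemma~\ref{lem:list}). Finally, we compare the remaining codewords with a random one (Lemma~\ref{lem:correct}).

\begin{lemma}\label{lem:greedy}
Every bundle has value at most $2v$. In every column $p$, we have $0\le e(p,y)\le\beta$ for all $y$, and $\Ex_{y\in\Sigma}\,e(p,y)\le\beta/\ell$.
\end{lemma}
\begin{proof}
Collections of at most $L$ local lines in distinct columns form a matroid. The value of their union is a monotone submodular function of the collection, so greedy is a $1/2$ approximation \cite{FNW78}.

The greedy gains are nonincreasing, so the last is at most $\beta$. Hence $f_{S_0}(X)\le\beta$ for every local line $X$ in a column outside $P_0$. By submodularity,
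\[\sum_{w\in X}f_{S_0\cup(X\setminus\{w\})}(\{w\})\le f_{S_0}(X)\le\beta.\]
Both bounds on $e$ follow. For the second, note that a uniform point with a uniform line through it has the same distribution as a uniform line with a uniform point on it.
\end{proof}

We use the following theorem of Guruswami and Sudan \cite{GS99}. Given $m$ distinct points in $E\times E$, all polynomials of degree at most $D$ that pass through more than $\sqrt{Dm}$ of them can be listed in time polynomial in $m$ and $|E|$.

\begin{lemma}\label{lem:list}
The set $H$ can be listed in time polynomial in $n$. Every $a\in V\setminus H$ satisfies $\sum_p e(p,\pi_p(a))\le3\ell v$.
\end{lemma}
\begin{proof}
Fix $x$ with $B_x\neq\emptyset$. We bound $|B_x|$ by the usual collision argument for universal hashing. Let $\nu_\alpha$ be the distribution of $\Tr(\alpha z)$ for uniform $z\in B_x$, and let $\nu$ be uniform on $\Sigma$. Distinct $z,z'$ collide with probability at most $1/q$, so
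\[\Ex_\alpha\|\nu_\alpha-\nu\|_2^2=\Ex_\alpha\|\nu_\alpha\|_2^2-1/q\le1/|B_x|.\]
The definition of $B_x$, Lemma~\ref{lem:greedy}, and Cauchy--Schwarz give
\[2\beta/\ell<\Ex_\alpha\Ex_{y\sim\nu_\alpha}e((x,\alpha),y)\le\beta/\ell+\beta\sqrt{q/|B_x|}.\]
Thus $|B_x|<q\ell^2$, and there are $m\le Mq\ell^2$ pairs $(x,z)$ with $z\in B_x$. Since $q\ge\ell^4$, we have $\sqrt{Dm}\le M\ell/\sqrt q\le M/\ell$. The Guruswami--Sudan algorithm therefore lists a superset of $H$, which we filter.

Now let $a\notin H$. The average over $\alpha$ of $e((x,\alpha),\Tr(\alpha a(x)))$ is always at most $\beta$. It exceeds $2\beta/\ell$ for at most a $1/\ell$ fraction of the $x$. The total score is thus at most $3k\beta/\ell=3\ell v$.
\end{proof}

\begin{lemma}\label{lem:correct}
Let $\bar v=\Ex_{b\in V}f(G(b))$. Every $a\in V\setminus H$ satisfies $f(G(a))\le4\ell v+\ell\bar v$.
\end{lemma}
\begin{proof}
Draw $b\in V$ uniformly and let $R=\bigcup_{\mu\in F\setminus\{0\}}G(a+\mu b)$. Each $a+\mu b$ is uniform in $V$, so $\Ex f(R)\le(\ell-1)\bar v$. The part of $G(a)$ in the columns $P_0$ lies in a bundle. Hence
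\[f(G(a))\le 2v+f(S_0)+f(R)+\sum_{p\notin P_0}f_{S_0\cup R}(\{(p,\pi_p(a))\}).\]
Consider the term for $p$. If $\pi_p(b)=0$, the element is in $R$ and the term is zero. Conditioned on $\pi_p(b)\ne0$, the set $R_p$ consists of the other $\ell-1$ points of a uniform line through $\pi_p(a)$. The term therefore has expectation at most $e(p,\pi_p(a))$. By Lemma~\ref{lem:list}, $f(G(a))\le(3\ell+3)v+(\ell-1)\bar v$, and the claim follows since $\ell\ge3$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every objective $f$ under $\cF(\ell,r,s)$, Method~\ref{alg:main} runs in time polynomial in $n$ and $t$. It returns a feasible set $S$ and a number $\ubOPT=8\ell f(S)$ such that
\[\Ex f(S)\ge\frac{\OPT(f)}{5\ell}\qquad\text{and}\qquad\Pr[\ubOPT\ge\OPT(f)]\ge1-e^{-t/(3\ell)}.\]
\end{theorem}
\begin{proof}
There are at most $kq^2$ local lines, so the running time follows from Lemma~\ref{lem:list}. If $G(a)$ is optimal for some $a\in H$, both claims are immediate. Otherwise, Lemmas~\ref{lem:greedy} and~\ref{lem:correct} give $\OPT\le4\ell v+\ell\bar v$. The first claim follows from $\Ex f(S)\ge\max(v,\bar v)$.

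For the second, we may assume $v<\OPT/(8\ell)$, and then $\bar v>\OPT/(2\ell)$. Codewords have value at most $\OPT$. Each sample thus has value at least $\OPT/(8\ell)$ with probability at least $1/(2\ell)-1/(8\ell)>1/(3\ell)$.
\end{proof}

Every codeword is covered by $\ell^2$ bundles, so $\OPT\le2\ell^2v$. The queries of the greedy step alone therefore certify ratio $1/(2\ell^2)$.

\section{Lower Bounds for Certificates}\label{sec:lb}

All our functions are defined as truncated minima. The following lemma isolates the truncation argument of Balcan and Harvey \cite{BH18}. It concerns a function $\Psi(S,Z)$ of a set $S$ and an index $Z$ from a finite set, where some indices are declared \emph{admissible}.

\begin{lemma}\label{lem:glue}
Suppose that $\Psi(\cdot,Z)$ is nonnegative and monotone for every admissible $Z$, and that $\Psi(\emptyset,Z)=0$ for some admissible $Z$. For $U\ge0$, let
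\[g(S)=\min\Big\{U,\ \min_{Z\text{ admissible}}\Psi(S,Z)\Big\}.\]
Suppose that for all admissible $Z,Z'$ there are indices $Z\vee Z'$ and $Z\wedge Z'$, not necessarily admissible, such that for all $S,S'$:
\begin{enumerate}
\item[(i)] $\Psi(S,Z)+\Psi(S',Z')\ge\Psi(S\cup S',Z\vee Z')+\Psi(S\cap S',Z\wedge Z')$;
\item[(ii)] $\Psi(S,Y)\ge g(S)$ for $Y\in\{Z\vee Z',Z\wedge Z'\}$.
\end{enumerate}
Then $g$ is an objective.
\end{lemma}
\begin{proof}
The function $g$ is monotone and $g(\emptyset)=0$. If $g(S)=U$, then $g(S\cup S')=U$ and $g(S\cap S')\le g(S')$, so the submodular inequality holds for $S,S'$. The case $g(S')=U$ is symmetric. Otherwise both values are attained by admissible indices, and we apply (i) and then (ii).
\end{proof}

\subsection{Warm-up: A quadratic gap for constant ratios}\label{sec:const}

Let $K=\ell^2$ and $r=2K+4$, so that $k=KL$. We start from the objective
\[\rho(S)=\sum_{p\in P}\dim_F\operatorname{span}(S_p).\]
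Let $Z$ be a subspace of $V$ of dimension at most $2K$. By \eqref{eq:dist}, the map $\pi_p$ is injective on $Z$ for all but a fraction $2\ell^{2K}/q\le1/(2K)$ of the columns. Hence
\begin{equation}\label{eq:design}
(k-L/2)\dim Z\le\rho(G(Z))\le k\dim Z.
\end{equation}

A \emph{penalty} is a nonnegative function $\pen$ on the subspaces of $V$ such that $\pen(\{0\})=0$ and
\[\pen(Z+Z')+\pen(Z\cap Z')\le\pen(Z)+\pen(Z')+1.\]
Let $\varphi(j)=2j-j^2/(4K)$. Given a penalty, define
\begin{align*}
\Psi(S,Z)&=\rho(S\cup G(Z))-k\dim Z+L\Big(\varphi(\dim Z)+\frac{\pen(Z)}{2K}\Big),\\
g_{\pen}(S)&=\min\Big\{k/2,\ \min_{\dim Z\le K}\Psi(S,Z)\Big\}.
\end{align*}
Informally, the codewords in $Z$ are available at a price of about $2L$ per dimension instead of $k$. The strict concavity of $\varphi$ compensates for the $+1$ in the definition of a penalty.

\begin{lemma}\label{lem:pen}
For every penalty, $g_{\pen}$ is an objective.
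\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:glue} with sum and intersection of subspaces, taking those of dimension at most $K$ as admissible. For $j\le2K$ we have $\varphi(j)\ge3j/2$. By \eqref{eq:design},
\begin{equation}\label{eq:low}
\Psi(S,Z)\ge L\dim Z+\frac{L\pen(Z)}{2K}\qquad\text{whenever }\dim Z\le2K.
\end{equation}
This gives nonnegativity. It also gives (ii), because a subspace of dimension in $(K,2K]$ has $\Psi>k$. Monotonicity and $\Psi(\emptyset,\{0\})=0$ are clear.

We check (i) term by term. In each column, $G(Z)\cup G(Z')$ has the same span as $G(Z+Z')$. Also $G(Z\cap Z')\subseteq G(Z)\cap G(Z')$. So the first term satisfies (i), since $\rho$ is monotone and submodular. The second term satisfies it with equality.

The third term satisfies (i) with equality when one subspace contains the other. Otherwise, let $i,i'\ge1$ be the codimensions of $Z\cap Z'$ in $Z$ and $Z'$. Then $\varphi(\dim Z)$ satisfies (i) with slack $ii'/(2K)\ge1/(2K)$, while $\pen(Z)/(2K)$ violates it by at most $1/(2K)$.
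\end{proof}

Let $f_0$ be the objective given by the zero penalty. Its value depends only on the spans of the sets $S_p$. Choosing $Z=\{0\}$ and $Z=\operatorname{span}(a)$ gives
\begin{equation}\label{eq:f0}
f_0(S)\le\rho(S)\qquad\text{and}\qquad f_0(G(a))\le2L\quad\text{for all }a\in V.
\end{equation}

\begin{lemma}\label{lem:raise}
If $\big((|Q|+1)\ell^K\big)^{2^{K^2}}<|V|$, then there is an objective $g$ that agrees with $f_0$ on $Q$ and has $g(G(a))=k/2$ for some $a\in V$.
\end{lemma}
\begin{proof}
For each $S\in Q$ with $f_0(S)<k/2$, choose a subspace that attains the minimum defining $f_0(S)$. Call these subspaces and $\{0\}$ the \emph{witnesses}. Let $\cov(Z)$ be the least positive number of witnesses whose sum contains $Z$, or $\infty$ if there is no such sum. Set
\[\pen(Z)=\min\{K^2,\log\cov(Z)\}.\]
This is a penalty, because
\[\cov(Z+Z')\le2\max\{\cov(Z),\cov(Z')\},\qquad \cov(Z\cap Z')\le\min\{\cov(Z),\cov(Z')\}.\]
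Let $g=g_{\pen}$. We have $g\ge f_0$, and witnesses have zero penalty, so $g=f_0$ on $Q$.

There are at most $|Q|+1$ witnesses, each with at most $\ell^K$ vectors. By the hypothesis, some $a\in V$ lies in no sum of at most $2^{K^2}$ witnesses. Consider a subspace $Z$ of dimension $j\le K$. If $a\in Z$, then $\pen(Z)=K^2$, and \eqref{eq:low} gives $\Psi(G(a),Z)\ge LK/2=k/2$. If $a\notin Z$, then \eqref{eq:design} applied to $Z+\operatorname{span}(a)$ gives
\[\Psi(G(a),Z)\ge(k-L/2)(j+1)-kj+3Lj/2\ge k-L/2\ge k/2.\]
Thus $g(G(a))=k/2$.
\end{proof}

\begin{theorem}\label{thm:const}
Fix a prime power $\ell\ge3$ and let $s$ be sufficiently large. Under $\cF(\ell,2\ell^2+4,s)$, no collection of at most $2^{\sqrt n}$ sets certifies a ratio greater than $4/\ell^2$ on $f_0$.
\end{theorem}
\begin{proof}
A line spans a space of dimension at most two, so \eqref{eq:f0} gives $\OPT(f_0)\le2L$. We have $\sqrt n\le M\sqrt q$ and $\log|V|=(M/q^2)\log M$. As $s$ grows, $q$ and $K$ stay fixed, so the hypothesis of Lemma~\ref{lem:raise} eventually holds for all $|Q|\le2^{\sqrt n}$. The certified ratio is then at most $2L/(k/2)=4/\ell^2$.
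\end{proof}

\subsection{A polynomial gap}\label{sec:poly}

The preceding construction needs an alphabet of size exponential in $\ell^2$, so it cannot give a gap polynomial in $n$. We now keep $r$ constant and replace subspaces by sparse configurations of points and lines. For an integer $j\ge3$, set
\[\ell=8^j,\qquad r=10,\qquad s=3,\qquad u=4^j,\qquad d=8u,\qquad\tau=dL.\]
Then $u^3=\ell^2$, $d\le\ell$, $\tau\le k$, and $\tau u^2/16=k/2$. Also $n<q^7=\ell^{70}$.

\paragraph{The function within a column.} For $X\subseteq\Sigma$ and a collection $\Lambda$ of lines of $\Sigma$, let
\[\psi(X,\Lambda)=\Big|X\cup\bigcup\Lambda\Big|-(\ell-d)|\Lambda|,\qquad
\rho_0(X)=\min\Big\{d^2/4,\ \min_{|\Lambda|\le d/2}\psi(X,\Lambda)\Big\}.\]
Any $i$ lines cover at least $i\ell-i^2/2$ points. Hence $\psi(X,\Lambda)\ge|\Lambda|d/2$ when $|\Lambda|\le d$. In particular, $\psi\ge d^2/4$ when $d/2<|\Lambda|\le d$. This is condition (ii) of Lemma~\ref{lem:glue} for union and intersection of collections. Condition (i) holds because the first term of $\psi$ is a coverage function and the second is modular.

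So $\rho_0$ is an integer-valued objective. It satisfies $\rho_0(X)\le|X|$ and gives each line value at most $d$. For the rest of this subsection, let $\rho(S)=\sum_p\rho_0(S_p)$.

\paragraph{Configurations of codewords.} A \emph{configuration} is a pair $Z=(A,\Lambda)$, where $A\subseteq V$ and $\Lambda$ is a collection of lines of $V$ contained in $A$. The operations $\vee$ and $\wedge$ are componentwise union and intersection. For $t\in\{u,d\}$, the function
\[\delta_t(Z)=|A|-(\ell-t)|\Lambda|\]
is modular under these operations. The count of covered points used above gives
\begin{equation}\label{eq:predim}
\delta_u(Z)\ge|\Lambda|u/2\qquad\text{whenever }|\Lambda|\le u.
\end{equation}

\begin{definition}
A configuration is \emph{$(\Delta,t)$-sparse} if $|\Lambda|\le u$, $\delta_u(Z)\le\Delta$, and every line of $V$ outside $\Lambda$ contains at most $t$ points of $A$. It is \emph{admissible} if it is $(u^2/8,2u)$-sparse, and \emph{tame} if it is $(u^2,4u)$-sparse.
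\end{definition}

A tame configuration has $|A|\le u^2+\ell u\le\ell^2$.

Call $W\subseteq V$ \emph{closed} if it contains every line that meets it in more than $2u$ points. For closed $W$, define
\begin{align*}
\Psi(S,Z)&=\rho(S\cup G(A))-k\,\delta_d(Z)+\tau\,\delta_u(Z),\\
g_W(S)&=\min\Big\{k/2,\ \min_{Z\text{ admissible},\ A\subseteq W}\Psi(S,Z)\Big\}.
\end{align*}

\paragraph{The analysis.} We first show that almost every column preserves the geometry of a tame configuration (Lemma~\ref{lem:faithful}). We use this to prove that $g_W$ is a matroid rank function (Lemma~\ref{lem:matroid}) whose low codewords are exactly those indexed by $W$ (Lemma~\ref{lem:values}).

\begin{lemma}\label{lem:faithful}
If $Z=(A,\Lambda)$ is tame, then $|\rho(G(A))-k\delta_d(Z)|\le\tau/2$. Consequently, for all $S$,
\begin{equation}\label{eq:approx}
\big|\Psi(S,Z)-\rho_{G(A)}(S)-\tau\delta_u(Z)\big|\le\tau/2.
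\end{equation}
\end{lemma}
\begin{proof}
Call $p$ \emph{bad} if $\pi_p$ vanishes on a nonzero vector of the form $(a-c)-\mu(b-c)$, with $a,b,c\in A$ and $\mu\in F$. There are at most $\ell^7$ such vectors. By \eqref{eq:dist}, at most $2k/\ell^3$ columns are bad.

Fix a column $p$ that is not bad. Then $\pi_p$ is injective on $A$, and points of $A$ with collinear images are collinear. Let $A'$ and $\Lambda'$ be the images of $A$ and $\Lambda$. We have $|A'|=|A|$ and $|\Lambda'|=|\Lambda|$, and every line of $\Sigma$ outside $\Lambda'$ contains at most $4u=d/2$ points of $A'$.

We claim that $\rho_0(A')=\delta_d(Z)$. First, $\psi(A',\Lambda')=\delta_d(Z)$ and $|\Lambda'|\le d/2$. Next, let $\Gamma$ be any collection of at most $d/2$ lines. Each line in $\Gamma\setminus\Lambda'$ has at least $\ell-d$ points that lie neither in $A'$ nor on another line of $\Gamma$. Hence
\[\psi(A',\Gamma)\ge|A|-(\ell-d)|\Gamma\cap\Lambda'|\ge\delta_d(Z).\]
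Finally, $0\le\delta_d(Z)=\delta_u(Z)+(d-u)|\Lambda|\le du\le d^2/4$, so the truncation has no effect. This proves the claim.

In a bad column, both $\rho_0(\pi_p(A))$ and $\delta_d(Z)$ lie in $[0,d^2/4]$. The total error is at most $(2k/\ell^3)(d^2/4)=\tau d/(2\ell)\le\tau/2$.
\end{proof}

\begin{lemma}\label{lem:matroid}
For every closed $W$, the function $g_W$ is a matroid rank function.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:glue} to the configurations with $A\subseteq W$. The empty configuration gives $\Psi(S,Z)=\rho(S)$. A nonempty admissible configuration has $\delta_u(Z)\ge1$, by \eqref{eq:predim} if $\Lambda\ne\emptyset$ and directly otherwise. So $\Psi\ge0$ by \eqref{eq:approx}. Monotonicity is clear. Condition (i) holds because $\rho$ is monotone and submodular, $\delta_u$ and $\delta_d$ are modular, $G(A\cup A')=G(A)\cup G(A')$, and $G(A\cap A')\subseteq G(A)\cap G(A')$.

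For (ii), let $Z,Z'$ be admissible and let $Y$ be $Z\vee Z'$ or $Z\wedge Z'$. By \eqref{eq:predim}, each of $Z,Z'$ has at most $u/4$ lines, so $Y$ has at most $u/2$. The values $\delta_u(Z\vee Z')$ and $\delta_u(Z\wedge Z')$ are nonnegative and sum to at most $u^2/4$, so $\delta_u(Y)\le u^2/4$. A line not listed in $Z\vee Z'$ has at most $2u$ points in each of $A,A'$. A line not listed in $Z\wedge Z'$ has at most $2u$ points in one of them. Thus $Y$ is tame.

We repair $Y$ as follows. While some unlisted line contains $m>2u$ of the current points, list that line and add all its points. The point set stays in $W$ because $W$ is closed. Each step changes $\delta_u$ by
\[(\ell-m)-(\ell-u)<-u.\]
After $u/4$ steps there would be at most $3u/4$ lines and $\delta_u<0$, contradicting \eqref{eq:predim}. So the process stops earlier, at a $(u^2/4,2u)$-sparse configuration $Y^*$.

We have $\Psi(S,Y^*)\le\Psi(S,Y)$. Indeed, if $Y^*\ne Y$, the marginal term in \eqref{eq:approx} has not increased. The term $\tau\delta_u$ has dropped by at least $\tau$, which pays for the two errors of $\tau/2$.

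If $\delta_u(Y^*)\le u^2/8$, then $Y^*$ is admissible and $\Psi(S,Y^*)\ge g_W(S)$. Otherwise \eqref{eq:approx} gives $\Psi(S,Y^*)\ge\tau u^2/8-\tau/2\ge k/2\ge g_W(S)$. This proves (ii).

Hence $g_W$ is an objective. It is integer-valued and $g_W(S)\le\rho(S)\le|S|$, so it is a matroid rank function.
\end{proof}

\begin{lemma}\label{lem:values}
Let $W$ be closed. Under $g_W$, every bundle and every $G(a)$ with $a\in W$ has value at most $\tau$. Every $G(a)$ with $a\notin W$ has value $k/2$.
\end{lemma}
\begin{proof}
For a bundle, the empty configuration gives the bound $dL=\tau$. For $a\in W$, the configuration $(\{a\},\emptyset)$ gives $\Psi\le k-k+\tau$.

Let $a\notin W$, and let $Z=(A,\Lambda)$ be admissible with $A\subseteq W$. Then $(A\cup\{a\},\Lambda)$ is tame, and its value of $\delta_d$ is $\delta_d(Z)+1$. By Lemma~\ref{lem:faithful},
\[\Psi(G(a),Z)\ge k(\delta_d(Z)+1)-\tau/2-k\delta_d(Z)\ge k/2.\qedhere\]
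\end{proof}

\begin{theorem}\label{thm:poly}
Let $\ell=8^j$ with $j\ge3$. Under $\cF(\ell,10,3)$, there is a matroid rank function $f$ on which no collection of at most $2^{n^{1/105}}$ sets certifies a ratio greater than $16\ell^{-4/3}$. This holds even if $g$ in Definition~\ref{def:cert} must be a matroid rank function. The ratio $1/(5\ell)$ of Theorem~\ref{thm:alg} is at least $n^{1/210}/80$ times this bound.
\end{theorem}
\begin{proof}
Let $f=g_V$. By Lemma~\ref{lem:values}, $\OPT(f)\le\tau$. Let $|Q|\le2^{n^{1/105}}\le2^u$. For each $S\in Q$ with $f(S)<k/2$, choose an admissible configuration that attains $f(S)$. The union $A_Q$ of their point sets has at most $2^u\ell^2$ points.

Identify $V$ with $F^m$, where $m\ge D=q$. The homogeneous multilinear polynomials of degree $2u$ in $m$ variables form a space of dimension
\[\binom m{2u}\ge(q/\ell)^{2u}=\ell^{18u}>|A_Q|.\]
So some nonzero polynomial in this space vanishes on $A_Q$. Let $W$ be its zero set. Its restriction to any line has degree at most $2u$, so $W$ is closed. A nonzero multilinear polynomial is a nonzero function, so $W\ne V$.

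We have $g_W\ge f$, since its minimum ranges over fewer configurations. All the chosen configurations lie in $W$, so $g_W=f$ on $Q$. By Lemma~\ref{lem:values}, $\OPT(g_W)=k/2$. The certified ratio is thus at most $\tau/(k/2)=16/u^2=16\ell^{-4/3}$. The last statement follows from $\ell^{1/3}>n^{1/210}$.
\end{proof}

\section{Instance Specific Bounds under a Cardinality Constraint}\label{sec:card}

We now return to the setting of \cite{BQS21}. We add to the function of Section~\ref{sec:const} a coverage function that rewards solutions for being close to a codeword. Bounding the optimum then requires bounding the values of all codewords.

We use proofs of proximity, also called assignment testers \cite{BGHSV06,Di07}. The statement below follows from Dinur's assignment tester by rewriting each constant-size constraint as a constant-size 3-CNF. Distances between strings are relative Hamming distances.

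\begin{lemma}[\cite{Di07}]\label{lem:pcpp}
There is an absolute constant $\gamma\in(0,1]$ with the following property. For every satisfiable Boolean circuit with inputs $x$, there is a 3-CNF $\Phi(x,z)$ of size polynomial in that of the circuit, with three distinct variables per clause, such that:
\begin{itemize}
\item every accepted $x$ extends to a satisfying assignment of $\Phi$;
\item if $(x,z)$ violates a fraction $\eta$ of the clauses, then $x$ is within distance $\eta/\gamma$ of an accepted input.
\end{itemize}
\end{lemma}

\paragraph{The instance.} Given $\epsilon>0$, let $\ell\ge4$ be a power of two with $4/\ell^2\le\epsilon$. Take $r,s$ as in Theorem~\ref{thm:const}, and let $n_0=|P|q$ and $\theta=\gamma/2$. With $\tr:\Sigma\to\mathbb F_2$ the absolute trace, encode $a\in V$ by the $n_0$ bits
\[\Enc(a)=\big(\tr(\xi\pi_p(a))\big)_{p\in P,\ \xi\in\Sigma}.\]
These strings form a binary linear space, so a circuit of size $O(n_0^2)$ recognizes them. Let $\Phi$ be the formula from Lemma~\ref{lem:pcpp}, with $C$ clauses and input variables $x_{p,\xi}$.

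Repeat every column $3Cq$ times. From now on $k=3Cn_0$ is the new number of columns and $L=k/\ell^2$. Repetition preserves \eqref{eq:dist}. Apart from linearity, this is the only property of the maps $\pi_p$ used in Lemmas~\ref{lem:pen} and~\ref{lem:raise} and in \eqref{eq:f0}. Let $f_0$ be the resulting function on the repeated columns.

We form $3k$ \emph{groups} of elements, called \emph{choices}. Each column is a group with one choice for each $y\in\Sigma$. A variable that occurs in $o$ clauses gets $n_0o$ copies, and $3C$ further copies if it is an input. Each of these $2k$ copies is a group with choices $0$ and $1$. Choices cover weighted \emph{atoms} of three kinds.
\begin{itemize}
\item Each group has an atom of weight $4/k$, covered by all its choices.
\item Draw a uniform clause and, independently, a uniform copy of each of its variables. Each outcome is an atom, weighted by its probability. It is covered by the choices in those copies that satisfy a literal of the clause.
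\item Draw a uniform column, say a copy of $p$, a uniform $\xi\in\Sigma$, and a uniform copy of $x_{p,\xi}$. Each outcome gives two atoms, indexed by $i\in\{0,1\}$, each weighted by the probability of the outcome. Atom $i$ is covered by the choices $y$ in that column with $\tr(\xi y)=i$, and by the choice $1-i$ in that copy.
\end{itemize}
The total weight is $12+1+2=15$. Apart from its group atom, a Boolean choice covers weight at most $3/k+1/k$, and a column choice covers weight $1/k$.

The ground set consists of the choices, the atoms, and a \emph{shadow} element for each column choice. We identify the shadows with the ground set of $f_0$. Let $w(S)$ be the weight of the atoms that belong to $S$ or are covered by a choice in $S$. Let $\sh(S)$ be the set of shadows that belong to $S$ or are shadows of choices in $S$. The instance is to maximize the objective
\[f(S)=w(S)+\frac\theta k f_0(\sh(S))\qquad\text{subject to }|S|\le3k.\]
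Its ground set has size $n\le n_0^{O(1)}$, with an absolute exponent. Method~\ref{alg:test} applies to any objective $g$ on this ground set.

\begin{algorithm}[H]
\caption{Randomized bound under the cardinality constraint $3k$}\label{alg:test}
\begin{algorithmic}
\STATE \textbf{input} objective $g$
\STATE (a) check that each atom has value at most its weight, and each shadow at most $\theta/k$
\STATE (b) check that each choice adds nothing to the set of its atoms and its shadow, if it has one
\STATE (c) check, for each column and all $y,y'\in\Sigma$, that shadow $y+y'$ adds nothing to shadows $\{y,y'\}$
\STATE (d) check that $g(G(b))\le2\theta/\ell^2$ for $n$ independent uniform $b\in V$
\STATE \textbf{return} $15+4\theta/\ell^2$ if all checks pass, and the value of the whole ground set otherwise
\end{algorithmic}
\end{algorithm}

\paragraph{The analysis.} We first show that the checks imply the reported bound.

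\begin{lemma}\label{lem:sound}
Suppose that $g$ passes (a)--(c), and that $g(G(b))\le2\theta/\ell^2$ for more than half of all $b\in V$. Then $\OPT(g)\le15+4\theta/\ell^2$.
\end{lemma}
\begin{proof}
For each $a\in V$, there is a $b$ such that both $b$ and $a-b$ satisfy the assumed bound. By (c) and subadditivity, $g(G(a))\le4\theta/\ell^2$.

By (a) and (b), $g(S)\le h(S):=w(S)+g(\sh(S))$ for all $S$. We bound $h$ on sets of size at most $3k$. Replacing an atom by a choice that covers it, or a shadow by its choice, does not decrease $h$. We may therefore assume that $S$ consists of exactly $3k$ choices. If one group has two of them, another has none. Moving a choice to the empty group loses at most $4/k$ and gains at least $4/k$. So we may assume that $S$ has one choice in each group.

Let $\eta_1$ and $\eta_2$ be the uncovered weights of the second and third kinds of atoms, so that $w(S)=15-\eta_1-\eta_2$. Form an assignment $(x,z)$ by reading an independent uniform copy of each variable. It violates an expected fraction $\eta_1$ of the clauses.

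Say that $S$ \emph{disagrees} with a string $x$ at a pair (column, $\xi$) if $\tr(\xi y)\ne x_{p,\xi}$, where the column is a copy of $p$ and $y$ is its choice. An outcome of the third kind leaves one atom uncovered when its two bits differ, and none otherwise. So $S$ disagrees with the random $x$ on an expected fraction $\eta_2$ of the pairs.

By averaging, Lemma~\ref{lem:pcpp}, and the triangle inequality, there is an $a\in V$ such that $S$ disagrees with $\Enc(a)$ on at most a fraction $\eta_1/\gamma+\eta_2$ of the pairs. A column whose choice differs from $\pi_p(a)$ disagrees for half of all $\xi$. There are thus at most $k(\eta_1+\eta_2)/\theta$ such columns. By (a),
\[g(\sh(S))\le g(G(a))+\eta_1+\eta_2,\]
and hence $h(S)\le15+4\theta/\ell^2$.
\end{proof}

\begin{theorem}\label{thm:card}
There is an absolute constant $c>0$ such that, for every $\epsilon>0$ and infinitely many $n$, there are an objective $f$ on $n$ elements, a cardinality constraint, and a randomized method with polynomially many queries for which the following hold.
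\begin{enumerate}
\item On every objective $g$ on these elements, the method returns $\ubOPT\ge\OPT(g)$ with probability at least $1-2^{-n}$.
\item On $f$, it always returns $\ubOPT\le(1+\epsilon)\OPT(f)$.
\item No collection of at most $2^{n^c}$ sets certifies a ratio greater than $1-c$ on $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the instance above and Method~\ref{alg:test}. By Lemma~\ref{lem:sound}, the method can err only if at most half of all $b$ satisfy the inequality in (d). In that case (d) passes with probability at most $2^{-n}$. This proves the first claim.

The function $f$ passes (a) and (d) by \eqref{eq:f0}, and (b) by its definition. It passes (c) because $f_0$ depends only on spans. For any $a\in V$, extend $\Enc(a)$ to a satisfying assignment of $\Phi$. The corresponding choices form a feasible set $S_a$ with $w(S_a)=15$ and $\sh(S_a)=G(a)$. So $15\le\OPT(f)\le15+4\theta/\ell^2$, and the second claim follows.

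Finally, let $|Q|\le2^{\sqrt{n_0}}$. As in Theorem~\ref{thm:const}, Lemma~\ref{lem:raise} applies to the collection $\{\sh(S):S\in Q\}$. It gives an objective $g_0$ that agrees with $f_0$ on this collection, and an $a$ with $g_0(G(a))=k/2$. The objective $g(S)=w(S)+(\theta/k)g_0(\sh(S))$ agrees with $f$ on $Q$ and has $g(S_a)=15+\theta/2$. Since $\ell\ge4$, the certified ratio is at most
\[\frac{15+\theta/4}{15+\theta/2}\le1-\frac{\theta}{64}.\]
Choose $c\le\theta/64$ small enough that $n^c\le\sqrt{n_0}$.
\end{proof}

\end{document}
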